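# Elliptical Tail Copulas under Strong Dependence: A Minimax Rate with Four Regimes

Claude

*Autonomous unpublished manuscript*

## Summary

The tail copula of an elliptical copula is determined by a correlation $\rho$ and a tail index $\alpha$. Klüppelberg, Kuhn and Peng estimate $\alpha$ by inverting the empirical tail copula, with $\rho$ held fixed. We determine how well $\alpha$ and the tail copula can be estimated when $\rho$ approaches one. The setting is bivariate, with unknown continuous margins, $\alpha>1$, a regular density generator satisfying a second order condition of known order, and $\sqrt{1-\rho^2}$ of order $n^{-\gamma}$ for a given $\gamma\in(0,2)$. The minimax exponent is a piecewise linear function of $\gamma$ with four pieces. Our lower bound applies to all estimators. Two rank estimators together attain it up to constants, except at one value of $\gamma$, where a factor $(\ln n)^2$ remains. In particular, polynomial rates persist for $1<\gamma<2$, where inverting the empirical tail dependence coefficient fails for every threshold.

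**Keywords:** Elliptical copula, Kendall's tau, Minimax lower bound, Rank statistics, Regular variation, Strong dependence, Tail copula.

## 1 Introduction

A position and its hedge, or two pegged currencies, move almost in step. The risk in such a pair is that one component becomes extreme while the other does not. This is a question about tail dependence in a model whose correlation is close to one.

Let $(\xi,\eta)$ have a spherical density $p(z,v)=g(r)$, where $r=\sqrt{z^2+v^2}$, and let its radius have a regularly varying tail with index $\alpha$. We observe $n$ independent copies of a vector $X=(X_1,X_2)$ with unknown margins $F_1,F_2$ and with the same copula as

$$(\xi,\ \xi+\varepsilon\eta),\qquad \varepsilon=\tan\theta,\quad \rho=\cos\theta\in(0,1).\tag{1.1}$$

This is the elliptical copula model of Klüppelberg, Kuhn and Peng (2006). By their Theorem 5.1, the *tail copula* $\lim_{t\to0}t^{-1}P(1-F_1(X_1)\le tx,\,1-F_2(X_2)\le ty)$ equals

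$$\lambda(\alpha;x,y,\theta)=E\min\{x\,m_\alpha(\Phi),\ y\,m_\alpha(\Phi-\theta)\},\qquad m_\alpha(\phi)=\frac{(\cos\phi)_+^\alpha}{E(\cos\Phi)_+^\alpha},\tag{1.2}$$

where $\Phi$ is a uniform angle. In particular, with $B$ the beta function,

$$1-\lambda(\alpha;1,1,\theta)=\frac{2}{B(\frac12,\frac{\alpha+1}2)}\int_0^{\theta/2}(\cos\phi)^\alpha\,d\phi .\tag{1.3}$$

Thus $\alpha$ enters the leading term of this risk, however small $\theta$ is.

Klüppelberg, Kuhn and Peng (2006) estimate $\rho$ by Kendall's tau and then solve for $\alpha$, using the empirical tail copula based on the $k$ highest ranks. When the bias at tail level $t$ has order $t^\beta$, the best $k$ gives the rate $n^{-\beta/(2\beta+1)}$. Moment estimators were studied by Einmahl, Krajina and Segers (2008) and Krajina (2012). These results keep $\rho$ fixed. For a directly observed univariate sample, optimality of the same rate is due to Hall and Welsh (1984); see also Drees (2001).

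The information in ranks has been studied for fixed Gaussian copulas by Hoff, Niu and Wellner (2014). Singh and Póczos (2017) noted that rank estimation of mutual information in that model breaks down as $\rho\to1$, because the two rankings eventually coincide. We know of no earlier rate for $\alpha$ between these two situations.

In this paper we find the minimax rate for $\varepsilon\asymp n^{-\gamma}$, $0<\gamma<2$, assuming $\alpha>1$ and the regularity conditions of section 2. The rate is exact apart from a logarithmic factor at one breakpoint. In the first and last of its four regimes it suffices to count discordant pairs in the tail. In the two middle regimes we count observations that overtake several others between the first ranking and the second.

The lower bound starts from the idea of Hall and Welsh of changing the tail beyond a threshold. The main work is to show that a suitable change is nearly invisible in the ranks, even when it is easily seen in $(\xi,\eta)$.

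Section 2 states the lower bound and constructs the estimators. Section 3 compares them with existing procedures, and section 4 contains the proofs.

## 2 Methodologies and Main Results

Fix $\beta>0$, $\gamma\in(0,2)$, $K\ge1$ and $I=[\alpha_-,\alpha_+]\subset(1,\infty)$. Let $\mathcal P_n$ be the class of distributions satisfying the following conditions.

(C1) $X$ has continuous margins and the copula of (1.1).

(C2) $g\le K$, and there are $\alpha\in I$ and $c\in[1/K,K]$ such that, for all $r\ge1$,
$$|g(r)-cr^{-\alpha-2}|\le Kr^{-\alpha-2-\alpha\beta},\qquad |g'(r)|\le Kr^{-\alpha-3}.$$

(C3) $1/K\le n^\gamma\varepsilon\le K$.

For large $K$, condition (C2) covers the $t$ copula with $\beta=2/\alpha$ and a Fréchet radius with $\beta=1$. All $O_P$ statements hold along arbitrary sequences of distributions in $\mathcal P_n$, and are therefore uniform.

Put $d(\alpha)=(2\beta+1)(\alpha+1)+1$ and

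$$\gamma_1=\frac{2\beta}{2\beta+1},\qquad \gamma_2=1+\frac1{2\alpha\beta+\alpha+1},\qquad \gamma_3=1+\frac1{\alpha\beta+\alpha+1}.$$

Define the continuous function

$$e(\alpha,\gamma)=\begin{cases}
e_1=\beta/(2\beta+1), & 0<\gamma\le\gamma_1,\\
e_2=\beta(\alpha+2-\gamma)/d(\alpha), & \gamma_1\le\gamma\le\gamma_2,\\
e_3=\big(\alpha+2-(\alpha+1)\gamma\big)/2, & \gamma_2\le\gamma\le\gamma_3,\\
e_4=\beta(2-\gamma)/(2\beta+2), & \gamma_3\le\gamma<2.
\end{cases}\tag{2.4}$$

Our main result is the following lower bound. It holds even if $\rho$ is known.

**Theorem 2.1.** *Let $\alpha_0$ be an interior point of $I$, let $K$ be sufficiently large, and let $\varepsilon=n^{-\gamma}$. Put $\delta_n=c_*n^{-e(\alpha_0,\gamma)}$, divided by $(\ln n)^2$ if $\gamma=\gamma_3(\alpha_0)$, where $c_*>0$ is a sufficiently small constant. For all large $n$ there are two generators satisfying (C2), with indices $\alpha_0$ and $\alpha_0+\delta_n$, such that every estimator $\widehat\alpha$ satisfies*

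$$P(|\widehat\alpha-\alpha|\ge\delta_n/2)\ge1/3$$

*for one of the two generators and some continuous margins. The same holds for estimators of $\lambda(\alpha;1,1,\theta)$, with $\delta_n/2$ replaced by a constant multiple of $\varepsilon\delta_n$.*

Next we construct the estimators. Keep the $k$ observations with the largest first coordinates. For each of them, let $J_i$ count the retained observations that it overtakes:

$$J_i=\#\{j:\ X_{j1}>X_{i1},\ X_{j2}<X_{i2}\}.$$

Then $D_k=\binom k2^{-1}\sum_iJ_i$ is the fraction of discordant pairs among them. It is a one-sided variant of the tail version of Kendall's tau in Asimit, Gerrard, Hou and Peng (2016). As usual, put $\widehat\theta=\pi D_n$ and $\widehat\varepsilon=\tan\widehat\theta$.

Let $Y,W,W'$ be independent, where $P(Y>t)=t^{-a}$ for $t\ge1$ and $W,W'$ have density proportional to $(1+w^2)^{-(a+2)/2}$. Define

$$\kappa(a,\varepsilon)=P\big(Y(1+\varepsilon W)<1+\varepsilon W'\big),\qquad \widehat\alpha_D\in\arg\min_{a\in I}|\kappa(a,\widehat\varepsilon)-D_k|.\tag{2.5}$$

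**Theorem 2.2.** *Assume (C1)–(C3), $k/n\to0$ and $k^2\varepsilon\to\infty$. Then*

$$\widehat\alpha_D-\alpha=O_P\big((k/n)^\beta+k^{-1/2}+(k^2\varepsilon)^{-1/2}\big).$$

From now on $\widehat\alpha_D$ is computed with $k=\lfloor n^{\max\{\gamma_1,(2\beta+\gamma)/(2\beta+2)\}}\rfloor$. This gives the rate $n^{-\min(e_1,e_4)}$, which is optimal in the first and last regimes.

The second estimator uses the counts $N_m=\#\{i:J_i=m\}$, with a different $k$. Its motivation is as follows. Let $\sigma=k\varepsilon$ be small. Given $\xi$, the variable $\eta$ has tail index $\alpha+1$, so about $k\sigma^{\alpha+1}$ retained observations overtake several others. Their radii lie at tail level $k\sigma^\alpha/n$, much further out than their observed coordinates suggest. For large fixed $m$, the count $N_m$ is then roughly proportional to $\Gamma(m-\alpha-1)/m!$.

We remove the corrections to this approximation with an annihilating polynomial, as in Prony's method. Fix integers $L\ge1$ and $m_0>(L+1+\beta)(\alpha_++1)$. For $i,j\ge0$ put $s_{ij}(a)=(j+1)(a+1)+2i$. Define weights $w_m(a)$, for $m_0\le m\le m_0+L(L+1)/2$, by the identity in $s$

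$$\sum_m w_m(a)\frac{\Gamma(m-s)}{m!\,\Gamma(m_0-s)}=\prod_{i+j<L}\big(s-s_{ij}(a)\big)=:P_a(s).\tag{2.6}$$

The $m$th fraction is a polynomial of degree $m-m_0$ in $s$, so the weights exist and are polynomials in $a$. Let $\widehat\alpha_J$ minimize $|\sum_m w_m(a)N_m|$ over those $a\in I$ with $|a-\widehat\alpha_D|\le1/2$.

**Theorem 2.3.** *Assume (C1)–(C3). There is $u_0=u_0(\beta,I,K)>0$ such that, if $k\le u_0n$, $\sigma=k\varepsilon\to0$ and $k\sigma^{\alpha+1}\to\infty$, then*

$$\widehat\alpha_J-\alpha=O_P\big((k\sigma^\alpha/n)^\beta+(k\sigma^{\alpha+1})^{-1/2}+\sigma^{2L}\big).$$

Here $k/n$ need not tend to zero. Indeed, in the third regime we keep a fixed fraction of the sample. Combining the two estimators gives the counterpart of Theorem 2.1.

**Corollary 2.4.** *There is a rank estimator $\widehat\alpha$, tuned using only $\beta,\gamma,I,K$, such that under (C1)–(C3)*

$$\widehat\alpha-\alpha=O_P(n^{-e(\alpha,\gamma)}),\qquad \sup_{0\le x,y\le1}\big|\lambda(\widehat\alpha;x,y,\widehat\theta)-\lambda(\alpha;x,y,\theta)\big|=O_P(n^{-\gamma-e(\alpha,\gamma)}).$$

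## 3 Theoretical Comparisons

First consider the basic estimator $\widetilde\alpha$ of Klüppelberg, Kuhn and Peng (2006), which also sets the range of integration of their weighted estimator. It solves $\lambda(a;1,1,\widehat\theta)=\widehat\lambda^{\rm emp}(1,1;k)$. Here $k\widehat\lambda^{\rm emp}(1,1;k)$ counts the observations that exceed both empirical thresholds at level $k/n$.

For fixed $\rho$, its asymptotic variance is $\lambda(1-\lambda)(1-\lambda/2)/\{k(\partial_\alpha\lambda)^2\}$, evaluated at $(1,1)$. By (1.3), this expression has order $1/(k\varepsilon)$ as $\rho\to1$. The corresponding order in Theorem 2.2 is $1/k+1/(k^2\varepsilon)$. For $\gamma>1$ the inversion fails altogether.

**Proposition 3.1.** *Assume (C1)–(C3) with $1<\gamma<2$. With probability tending to one, the equation for $\widetilde\alpha$ has no solution in $I$ for any $k\le n$.*

Next we compare our two rates for the $t$ copula with four degrees of freedom, where $\beta=1/2$.

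| $\gamma$ | $1/2$ | $1$ | $10/9$ | $8/7$ | $3/2$ |
|---|---|---|---|---|---|
| Exponent from Theorem 2.2 | $1/4$ | $1/6$ | $4/27$ | $1/7$ | $1/12$ |
| Minimax exponent | $1/4$ | $5/22$ | $2/9$ | $1/7$ | $1/12$ |

At $\gamma=10/9$ the estimator $\widetilde\alpha$ has already failed, whereas the optimal exponent has only fallen from $1/4$ to $2/9$.

Finally, suppose that the elliptical vector itself is observed, as in Klüppelberg, Kuhn and Peng (2007). Then Hill's estimator applied to $\xi$ attains $n^{-e_1}$ whatever the value of $\rho$. Under our conditions, unknown margins therefore cost a power of $n$ exactly when $\gamma>\gamma_1$. For $\gamma>2$ the expected number of discordant pairs tends to zero, and Lemma 4.1 below rules out uniformly consistent estimation of $\alpha$.

## 4 Proofs

We write $\lesssim$ and $\asymp$ for bounds up to constants that depend only on the fixed parameters, and not on $c_*$. Put $\langle t\rangle=1+|t|$. Throughout, $n$ is large and $\varepsilon\le1$. A point $(z,v)$ has second coordinate $y=z+\varepsilon v$. For a finite set of points, $\mathcal R$ is the permutation relating their order by $z$ to their order by $y$.

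We begin with a reduction to ranks. The use of Ramsey's theorem for such a purpose is familiar from decision trees; see Moran, Snir and Manber (1985).

**Lemma 4.1.** *Take two copulas with densities, and let $\Delta_n$ be the total variation distance between their laws of $\mathcal R$ for $n$ observations. For every test $T$ with values in $[0,1]$ and every $t>0$, there are continuous margins for which $|E_0T-E_1T|\le\Delta_n+t$.*

**Proof.** For integers $i_1<\dots<i_n<j_1<\dots<j_n$ and rank vectors $a,b$, consider
$$E\,T\big((i_{a_l}+U_l,\ j_{b_l}+U_l')_{l\le n}\big),$$
with independent standard uniform $U_l,U_l'$. Colour each $2n$-set of positive integers by the list of these values, rounded to precision $t/4$. Ramsey's theorem gives an infinite set all of whose $2n$-subsets have the same colour, which we write as a $[0,1]$-valued function $T^*(a,b)$.

Let the first margin be uniform on the union of the intervals $[i,i+1]$ over the first $Q$ members of this set. Define the second margin in the same way from the next $Q$ members.

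Average both copula densities over the cells of the $Q\times Q$ grid. As $Q\to\infty$, this changes the sample laws by $o(1)$ in total variation, and the probability that two observations share a row or column tends to zero. Given their cells, the observations are now independent and uniform within them. Hence $|E_hT-E_hT^*|\le t/4+o(1)$ for $h=0,1$. By exchangeability, the law of $(a,b)$ given $\mathcal R$ does not depend on the copula, so $|E_0T^*-E_1T^*|\le\Delta_n$. ∎

In the next four results, $p$ is any spherical $C^2$ density with

$$p\asymp\langle r\rangle^{-\alpha-2},\qquad |\nabla^jp|\lesssim\langle r\rangle^{-\alpha-2-j}\quad(j=1,2),\tag{4.7}$$

and $\Pi$ is a Poisson process with intensity $np$. For $\chi$ with $\int\chi=0$ and $\chi/p$ bounded, put

$$S(\chi)=\sum_{x\in\Pi}\frac{\chi(x)}{p(x)},\qquad \|\chi\|^2=E\big[E(S(\chi)\mid\mathcal R)^2\big].$$

Thus $\|\chi\|^2$ is the Fisher information of the ranks in direction $\chi$. The map $\|\cdot\|$ is a seminorm, and

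$$\|\chi\|^2\le ES(\chi)^2=n\int\chi^2/p.\tag{4.8}$$

We use the Mecke formula $E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=n\int EF(x,\Pi)\,p(x)\,dx$; see Last and Penrose (2017, Chapter 4).

**Lemma 4.2.** *Let $\chi=\sum_j\chi_j$ be a finite sum, where $\chi_j$ has integral zero and vanishes outside a set $A_j\subset B_j$. Let $I_j$ be intervals, each meeting a bounded number of the others, such that every point of $B_j$ has both $z$ and $y$ in $I_j$. Let $\Theta_j$ be a bounded function of the points having $z$ or $y$ in $I_j$. Suppose that*

$$\int\chi_j(x)\,E\big[\Theta_j(\Pi)F(\Pi\cup\{x\})\big]\,dx=0\tag{4.9}$$

*for every bounded function $F$ of $\mathcal R$ and of the points outside $B_j$. Then*

$$\|\chi\|^2\lesssim\sum_j\Big(n\int\chi_j^2/p\Big)\min\big\{1,\ E[(1+\Pi(A_j))(1-\Theta_j)^2]\big\}.$$

**Proof.** Put $T_j=\sum_{x\in\Pi}(\chi_j/p)(x)\{1-\Theta_j(\Pi\setminus\{x\})\}$. By the Mecke formula and (4.9), $S(\chi_j)-T_j$ has mean zero given $\mathcal R$ and the points outside $B_j$. Hence $\|\chi\|^2\le E(\sum_jT_j)^2$, and $T_j$ has mean zero given the points outside $B_j$.

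If $I_i\cap I_j=\emptyset$, then $T_i$ is a function of those points, so $ET_iT_j=0$. Therefore $\|\chi\|^2\lesssim\sum_jET_j^2$. The Cauchy–Schwarz inequality and the Mecke formula give
$$ET_j^2\le\Big(n\int\chi_j^2/p\Big)E[(1+\Pi(A_j))(1-\Theta_j)^2].$$
Whenever the last expectation exceeds one, replace $\Theta_j$ by zero, so that $T_j=S(\chi_j)$. ∎

The first application uses the fact that a point can move without changing $\mathcal R$ as long as it meets no other point. Put
$$q(z,\ell)=\min\{1,\ nP(|\xi+\varepsilon\eta-z|\le2\ell)\}.$$

**Lemma 4.3.** *If $\chi$ has bounded support contained in $\{|v|\le V\}$ and $\int\chi(z,v)\,dv=0$ for every $z$, then*
$$\|\chi\|^2\lesssim n\iint(\chi^2/p)\,q(z,\varepsilon V)\,dv\,dz.$$

**Proof.** Let $\ell=\varepsilon V$. Take $A_j=B_j=[j\ell,(j+1)\ell)\times[-V,V]$, $\chi_j=\chi1_{A_j}$ and $I_j=[(j-1)\ell,(j+2)\ell]$. Let $\Theta_j$ indicate that no point has $y\in I_j$.

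On this event, the permutation obtained by adding $(z,v)\in A_j$ does not depend on $v$, which gives (4.9). Moreover, $(1+\Pi(A_j))(1-\Theta_j)^2$ is at most twice the number of points with $y\in I_j$. Apply Lemma 4.2. ∎

The second application also hides a point that meets a bounded number of others. Fix an integer $M\ge\alpha+2$ and put $k_R=nR^{-\alpha}$.

**Lemma 4.4.** *Let $R\ge1$ and $n\varepsilon R\le1$. Suppose that $\chi$ vanishes outside $\{|z|\le R,\ R/2\le v\le2R\}$, that $|\chi|\lesssim R^{-\alpha-2}$, and that $\int\chi(z,v)v^m\,dv=0$ for every $z$ and $m=0,\dots,M$. Then*

$$\|\chi\|^2\lesssim(k_R+k_R^2)\varepsilon+nR^{-\alpha-1}(n\varepsilon R)^{M+1}.$$

**Proof.** Put $\ell=2\varepsilon R$, $\tau=\ell/(10(M+1))$ and $t_j=j\ell/8$. Define

$$A_j=[t_j,t_{j+1})\times[R/2,2R],\qquad B_j=[t_j,t_j+2\ell]\times[-2R,2R],$$
$$I_j=[t_j-\ell,t_j+3\ell],\qquad W_j=[t_{j+1},t_j+2\ell],\qquad \chi_j=\chi1_{A_j}.$$

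Call a point *slow* if $\varepsilon|v|\le\tau/2$, and *fast* otherwise. Let $C_j\subset B_j$ be the region of slow points with $z\in W_j$. If $\Pi(C_j)\le M$ and no fast point has $z$ or $y$ in $W_j$, put

$$\Theta_j=\prod_{(z,v)\in\Pi\cap C_j}\frac{p(t_j,v)}{p(z,v)}.$$

Otherwise put $\Theta_j=0$.

*Verification of (4.9).* Fix the points outside $C_j$, the number $m\le M$ of points in $C_j$, and their values $v_1,\dots,v_m$. We may assume that no fast point has $z$ or $y$ in $W_j$. The factor $\Theta_j$ turns integration over the first coordinates $z_1,\dots,z_m$ into a constant multiple of Lebesgue integration over $W_j^m$.

Fix also the first coordinate $z$ of the added point $(z,v)\in A_j$. It lies outside $W_j=[w_-,w_+]$. The second coordinate $y$ lies in $W_j$, at distance at least $\ell/8>(M+1)\tau$ from both ends. We claim that $\int_{W_j^m}F\,dz_1\cdots dz_m$ is a polynomial of degree at most $m$ in $y$. The moment conditions then imply (4.9).

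To prove the claim, fix the order of $z_1,\dots,z_m,y$. These numbers cut $W_j$ into $m+2$ spacings. Call a spacing long if it exceeds $\tau$. The fixed points have no first coordinate in $W_j$, and any of their second coordinates in $W_j$ is within $\tau/2$ of an end. Every comparison needed for $\mathcal R$ is therefore either already decided, or compares a sum of spacings with a fixed number not exceeding $\tau$. So $F$ depends only on which spacings are long and on the values of the short ones.

Suppose that $i$ of the $z_l$ lie to the left of $y$. The $i+1$ spacings on that side sum to $y-w_->(i+1)\tau$, so $h\ge1$ of them are long. If the short ones sum to $s$, integration over the long ones gives

$$\frac{(y-w_--s-h\tau)^{h-1}}{(h-1)!}.$$

The base is positive for all values of the short spacings in $[0,\tau]$. Hence this is a polynomial in $y$ of degree at most $i$. The spacings to the right give a polynomial of degree at most $m-i$. Integrating over the short spacings and summing over all cases proves the claim.

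*Evaluation of the bound.* The expected number of fast points with $z$ or $y$ in $W_j$ is $O(n\ell R^{-\alpha-1})=O(k_R\varepsilon)$. Every point in $A_j$ is of this kind. Also $E\Pi(C_j)\lesssim n\ell\langle t_j\rangle^{-\alpha-1}$. When $\Theta_j\ne0$, (4.7) gives $|\Theta_j-1|\lesssim\ell/\langle t_j\rangle$. Consequently

$$E[(1+\Pi(A_j))(1-\Theta_j)^2]\lesssim k_R\varepsilon+\{(n\ell)^{M+1}+\ell^2\}\langle t_j\rangle^{-2}.$$

There are $O(R/\ell)$ relevant indices, and $n\int\chi_j^2/p\lesssim nR^{-\alpha-1}\ell$ for each. Lemma 4.2 gives
$$\|\chi\|^2\lesssim k_R^2\varepsilon+nR^{-\alpha-1}\{(n\ell)^{M+1}+\ell^2\}.$$
Finally $nR^{-\alpha-1}\ell^2\lesssim k_R\varepsilon$, since $\varepsilon R\le1$. ∎

To stay within the elliptical model we need spherical perturbations. For $\varphi\in C_c^\infty((1,2))$ write $\widehat\varphi(s)=\int\varphi(r)r^{s-1}dr$. Choose $\varphi$ such that

$$\widehat\varphi(j)=0\quad\text{for all integers }|j|\le2M.\tag{4.10}$$

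Require also $\widehat\varphi(\alpha+2)=1$ if $\alpha$ is not an integer, and $\widehat\varphi\,'(\alpha+2)=1$ if it is. This is possible because the functionals involved are linearly independent. Put
$$\psi_R(z,v)=R^{-\alpha-2}\varphi(r/R).$$
This function has integral zero, since $\widehat\varphi(2)=0$.

**Proposition 4.5.** *For $R\ge1$,*

$$\|\psi_R\|^2\lesssim k_R,\tag{4.11}$$
$$\|\psi_R\|^2\lesssim(k_R+k_R^2)\varepsilon+k_R(k_R\varepsilon)^{1/(\alpha+1)},\tag{4.12}$$
$$\|\psi_R\|^2\lesssim(k_R+k_R^2)\varepsilon+nR^{-\alpha-1}(n\varepsilon R)^{M+1}\quad\text{if }n\varepsilon R\le1.\tag{4.13}$$

**Proof.** Inequality (4.11) follows from (4.8). We prove the others in four steps.

*Step 1: decomposition.* For $|z|<1$ and $0\le m\le M$, put

$$\mu_m(z)=\int_0^\infty\varphi(\sqrt{z^2+v^2})\,v^m\,dv=\int\varphi(r)(r^2-z^2)^{(m-1)/2}\,r\,dr.$$

The binomial series and (4.10) show that $\mu_m$ vanishes to order at least $2M+2$ at zero. Choose $\zeta_m\in C_c^\infty((1,2))$ with $\int\zeta_m(v)v^l\,dv=1\{l=m\}$ for $0\le l\le M$. Choose an even $\zeta\in C_c^\infty((-\frac12,\frac12))$ equal to one near zero. Put

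$$\varphi_1(z,v)=\zeta(z)\Big\{\varphi(r)-\sum_{m=0}^M\mu_m(z)\zeta_m(|v|)\Big\},\qquad \varphi_2(z,v)=\varphi(r)-\varphi_1(z,v).$$

The function $\varphi_1$ is supported in $\{|z|\le\frac12,\ \frac12\le|v|\le2\}$, and its moments in $v$ of orders $0,\dots,M$ vanish on each half-line. The function $\varphi_2$ is smooth, even in $z$ and supported in $[-2,2]^2$. It has integral zero and vanishes to order at least $2M+2$ on $z=0$. Write $\psi_R=\psi^{(1)}+\psi^{(2)}$ for the corresponding rescaled decomposition.

*Step 2: the first part.* Since $P(|\xi+\varepsilon\eta|>t)\lesssim t^{-\alpha}$, we have

$$\int q(z,\ell)\,dz\lesssim\ell+(n\ell)^{1/(\alpha+1)},\qquad \int_{|z|\le2R}(|z|/R)^{\alpha+1}q(z,\ell)\,dz\lesssim\ell(1+k_R).\tag{4.14}$$

For the first bound, use $q\le1$ on $|z|\le t=4\ell+(n\ell)^{1/(\alpha+1)}$. By Fubini's theorem the rest is $O(n\ell t^{-\alpha})=O(t)$. For the second, use $q\le1$ on $|z|\le4\ell$. The rest is at most a constant times $n\ell\,E\min(1,|\xi+\varepsilon\eta|/R)^{\alpha+1}\lesssim\ell k_R$.

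Lemma 4.3 and (4.14) bound $\|\psi^{(1)}\|^2$ by the right side of (4.12). Lemma 4.4 bounds it by the right side of (4.13), the half with $v<0$ being handled by the reflection $(z,v)\mapsto(-z,-v)$. It remains to show that $\|\psi^{(2)}\|^2\lesssim(k_R+k_R^2)\varepsilon$.

*Step 3: a change of margins.* Let $f(z)=\int p(z,v)\,dv$ and

$$a(z)=\frac1{f(z)}\int_0^z\!\!\int\psi^{(2)}(s,v)\,dv\,ds.$$

By Step 1 and (4.7), $a$ is supported in $[-2R,2R]$ and

$$|a^{(j)}(z)|\lesssim R^{1-j}(|z|/R)^{2M+3-j},\qquad j=0,1,2.\tag{4.15}$$

For small $|t|$, applying the increasing map $s\mapsto s+ta(s)$ to both $z$ and $y$ leaves $\mathcal R$ unchanged. The derivative at $t=0$ of the transformed density of $(z,v)$ is $-\nu_\varepsilon$, where

$$\nu_\varepsilon=\partial_z\{p\,a(z)\}+\partial_v\Big\{p\,\frac{a(z+\varepsilon v)-a(z)}\varepsilon\Big\}.$$

The difference quotients divided by $p$ are bounded. We may therefore differentiate the Poisson likelihood under the expectation, and we obtain $\|\nu_\varepsilon\|=0$.

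Put $\nu=\partial_z\{p\,a(z)\}+\partial_v\{p\,v\,a'(z)\}$. By (4.7) and (4.15),

$$\frac{|\nu-\nu_\varepsilon|^2}{p^2}\lesssim\sup_{|w|\le|v|}|a'(z+\varepsilon w)-a'(z)|^2\lesssim\varepsilon\min\{r/R,\ (r/R)^{2M+2}\}.$$

Since $1<\alpha<2M+2$, (4.8) gives $\|\nu\|^2=\|\nu-\nu_\varepsilon\|^2\lesssim k_R\varepsilon$.

*Step 4: the remainder.* The function $\chi=\psi^{(2)}-\nu$ is supported in $\{|z|\le2R\}$, and it satisfies
$$\int\chi\,dv=0,\qquad |\chi|\lesssim p\,(|z|/R)^{2M+2}.$$
For $j\ge0$ put $V_j=2^jR$ and $\chi^{[j]}=1\{|v|\le V_j\}(\chi-b_j(z)p)$, with $b_j$ chosen so that $\int\chi^{[j]}dv=0$. For $|z|\le2R$ we have $\int_{|v|\le V_j}p\,dv\gtrsim V_j^{-\alpha-1}$. Hence

$$\int\frac{(\chi-\chi^{[j]})^2}p\,dv=\int_{|v|>V_j}\frac{\chi^2}p\,dv+\frac{\big(\int_{|v|>V_j}\chi\,dv\big)^2}{\int_{|v|\le V_j}p\,dv}\lesssim V_j^{-\alpha-1}(|z|/R)^{\alpha+1}.$$

Also $\int\chi^2/p\,dv\lesssim R^{-\alpha-1}(|z|/R)^{\alpha+1}$. With $\chi^{[-1]}=0$, Lemma 4.3 and (4.14) give

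$$\|\chi^{[j]}-\chi^{[j-1]}\|^2\lesssim nV_j^{-\alpha-1}\,\varepsilon V_j(1+k_R)=2^{-j\alpha}(k_R+k_R^2)\varepsilon.$$

By (4.8), $\|\chi-\chi^{[j]}\|\to0$. Summing the seminorms completes the proof. ∎

**Proof of Theorem 2.1.** Write $\alpha=\alpha_0$ and $\delta=\delta_n$. Fix a smooth positive spherical density $p_0$ equal to $c_0r^{-\alpha-2}$ for $r\ge1$. Radii $R_0,R_*\in[1,n]$ will be chosen below.

*The alternative.* With $t=\ln(R/R_*)$, define

$$\omega(R)=\begin{cases}e^{-\delta t}/\widehat\varphi(\alpha+2+\delta)-1,&\alpha\notin\mathbb N,\\ (e^{-\delta t}-1)/\widehat\varphi(\alpha+2+\delta)+t,&\alpha\in\mathbb N.\end{cases}$$

The denominator is $1+O(\delta)$ in the first case and $\delta+O(\delta^2)$ in the second. Thus $|\omega(R)|\lesssim\delta(1+t^2)$ for $R\ge1$. In both cases the substitution $R=r/s$ gives

$$\int_0^\infty\omega(R)\psi_R\,\frac{dR}R=R_*^\delta r^{-\alpha-\delta-2}-r^{-\alpha-2}.$$

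Put $p_1=p_0+c_0\int_{R_0}^\infty\omega(R)\psi_R\,dR/R$. This function has integral one. It equals $p_0$ for $r\le R_0$, and it equals $c_1r^{-\alpha-\delta-2}$ for $r\ge2R_0$, where $c_1=c_0R_*^\delta\to c_0$. For $1\le r\le2R_0$,

$$\Big|\frac{p_1}{c_1r^{-\alpha-\delta-2}}-1\Big|\lesssim\delta\{1+\ln^2(R_0/R_*)\}(R_0/r)^{\alpha\beta}.$$

On this range $r^\delta\to1$ uniformly, and the radial derivative of $p_1-p_0$ is $o(r^{-\alpha-3})$. For large $K$ and small $c_*$, it follows that $p_1$ is a density satisfying (C2) with index $\alpha+\delta$, provided

$$\delta\{1+\ln^2(R_0/R_*)\}\lesssim c_*R_0^{-\alpha\beta}.\tag{4.16}$$

*The distance between the rank laws.* Let $\psi=c_0\int_{R_0}^{n^2}\omega(R)\psi_R\,dR/R$. Since $n\int|p_1-p_0-\psi|\to0$, replacing $p_1$ by $p_0+\psi$ changes the law of the Poisson process by $o(1)$ in total variation.

As $\delta\ln^2n\to0$, the densities $p_0+h\psi$, $0\le h\le1$, satisfy (4.7) uniformly. Denote their seminorms by $\|\cdot\|_h$. For bounded $F$, the derivative of $E_hF(\mathcal R)$ in $h$ is $E_h[F(\mathcal R)S(\psi)]$. By Minkowski's inequality, the total variation distance $\Delta$ between the two Poisson laws of $\mathcal R$ satisfies

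$$\Delta\lesssim o(1)+\delta\int_{R_0}^\infty\{1+\ln^2(R/R_*)\}\sup_h\|\psi_R\|_h\,\frac{dR}R.\tag{4.17}$$

We now choose the radii so that (4.16) holds and $\Delta\lesssim c_*+o(1)$. Write $k_0=k_{R_0}$ and $e=e(\alpha,\gamma)$.

*The first two regimes.* For $\gamma\le\gamma_2$ take $R_0=R_*=n^{e/(\alpha\beta)}$, so that (4.16) holds. If $\gamma\le\gamma_1$, then $k_0=n^{2e}$, and we use (4.11). If $\gamma_1<\gamma\le\gamma_2$, then $k_0\ge1$, $k_0\varepsilon\le1$ and $k_0(k_0\varepsilon)^{1/(\alpha+1)}=n^{2e}$, and we use (4.12). In either case
$$\|\psi_R\|_h^2\lesssim n^{2e}(R_0/R)^\alpha\qquad(R\ge R_0),$$
and (4.17) gives the required bound.

*The last two regimes.* For $\gamma>\gamma_2$ take $R_0=n^{e_4/(\alpha\beta)}$ and put $R_1=1/(n\varepsilon)$. Then $k_0\ge1$, $k_0^2\varepsilon=n^{2e_4}$ and $nR_1^{-\alpha-1}=n^{2e_3}$. Use (4.13) for $R\le R_1$ and (4.12) for $R>R_1$. This gives

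$$\|\psi_R\|_h^2\lesssim n^{2e_4}(R_0/R)^\alpha+n^{2e_3}\min(R/R_1,\ R_1/R)\qquad(R\ge R_0).$$

If $\gamma<\gamma_3$, then $e=e_3>e_4$, and we take $R_*=R_1$. Condition (4.16) holds, and the integral in (4.17) is $O(n^{e_4}\ln^2n+n^{e_3})=O(n^e)$.

If $\gamma\ge\gamma_3$, take $R_*=R_0$. Again (4.16) holds, and the integral is $O(n^{e_4}+n^{e_3}\ln^2n)$. This is $O(n^e)$ for $\gamma>\gamma_3$ and $O(n^e\ln^2n)$ for $\gamma=\gamma_3$, as required.

*Conclusion.* Let $\Delta_m$ be the distance between the laws of $\mathcal R$ for $m$ observations. Deleting a random point shows that $\Delta_m$ is nondecreasing in $m$. If $N$ is Poisson with mean $n$, then
$$\Delta=E\Delta_N\ge P(N\ge n)\Delta_n\ge\Delta_n/3.$$
For small $c_*$ we obtain $\Delta_n\le1/6$.

Apply Lemma 4.1 with $t=1/6$ to the test that chooses the index nearer to $\widehat\alpha$. Its two error probabilities sum to at least $2/3$, which proves the first assertion. The second follows in the same way, because (1.3) gives $-\partial_\alpha\lambda(\alpha;1,1,\theta)\asymp\varepsilon$. ∎

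**Proof of Theorem 2.2.** Let $\xi^*$ be the $(k+1)$th largest of the $\xi_i$. With probability tending to one, the marginal tail probability at $\xi^*$ is at most $2k/n$. Work on this event. If $k\le u_0n$ with $u_0$ small, (C2) gives $\xi^*\ge1$ and $(\xi^*)^{-\alpha}\lesssim k/n$.

Given $\xi^*$, the retained points, divided by $\xi^*$ and put in random order, are independent with density

$$\bar p(z,v)=\bar c\,r^{-\alpha-2}\{1+\vartheta(r)\},\quad z>1,\qquad |\vartheta(r)|\le br^{-\alpha\beta}.\tag{4.18}$$

Here $\bar c\asymp1$, $b\lesssim(k/n)^\beta$, $b\le1/2$ and $|\partial_z\bar p|\lesssim r^{-\alpha-3}$.

*Means.* If $\vartheta=0$, then $z$ is Pareto with index $\alpha$, and $v/z$ is independent of $z$ and distributed as $W$. The ratio of the larger to the smaller of two independent such Pareto variables has the same Pareto law. Hence
$$E(D_k\mid\xi^*)=\kappa(\alpha,\varepsilon)\{1+O(b)\}.$$
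Also $ED_n=\theta/\pi$, because the difference of two copies of $(\xi,\eta)$ is spherical.

*Variances.* Let $(\xi',\eta')$ have any density bounded by a multiple of $\langle r\rangle^{-\alpha-2}$. Discordance with $(z,v)$ requires $|\xi'-z|\le\varepsilon|\eta'-v|$. Split according to whether $|\xi'-z|\le(1\vee|z|)/2$. The probability of discordance is then at most a constant times

$$\varepsilon\langle r\rangle\langle z\rangle^{-\alpha-1}+\varepsilon^\alpha+1\{4\varepsilon|v|\ge1\vee|z|\}.$$

Since $\alpha>1$, this has second moment $O(\varepsilon^2)$ under the same density. The variance formula for U-statistics (Hoeffding, 1948) gives $\operatorname{Var}(D_k\mid\xi^*)\lesssim\varepsilon^2/k+\varepsilon/k^2$. The same argument for the full sample gives

$$|\widehat\theta/\theta-1|+|\widehat\varepsilon/\varepsilon-1|=O_P\big(n^{-1/2}+(n^2\varepsilon)^{-1/2}\big).\tag{4.19}$$

*Inversion.* Substituting $Y=1+\varepsilon t$ in (2.5) gives

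$$\frac{\kappa(a,\varepsilon)}\varepsilon=\int_0^\infty a(1+\varepsilon t)^{-a-1}P\big(W'-(1+\varepsilon t)W>t\big)\,dt.$$

Written in terms of the densities of $W$ and $W'$, this extends holomorphically to $\operatorname{Re}a>1$. The integrand is $O(\langle t\rangle^{-\operatorname{Re}a-1})$, locally uniformly in $a$ and uniformly in $\varepsilon$. By dominated convergence and Vitali's theorem, $\kappa/\varepsilon$ converges as $\varepsilon\to0$, together with its derivative in $a$ and uniformly on $I$, to

$$\kappa_0(a)=aE(W'-W)_+=\frac{2B(\frac12,a+\frac12)}{B(\frac12,\frac{a+1}2)^2}.$$

We have $(\ln\kappa_0)'(a)=G(a/2)-G(a)>0$, because
$$G(t)=(\ln\Gamma)'(t+1)-(\ln\Gamma)'(t+\tfrac12)$$
is strictly decreasing. Thus $\kappa\asymp\partial_a\kappa\asymp\varepsilon$ on $I$.

Finally, the logarithmic derivative of the density of $\varepsilon W$ with respect to $\ln\varepsilon$ is bounded by $a+1$. So $|\partial\ln\kappa/\partial\ln\varepsilon|\le2(a+1)$. By definition of the estimator, $|\widehat\alpha_D-\alpha|\lesssim|D_k-\kappa(\alpha,\widehat\varepsilon)|/\widehat\varepsilon$ with probability tending to one. The preceding bounds now prove the theorem. ∎

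**Proof of Theorem 2.3.** We work conditionally on $\xi^*$, with the density (4.18). Let $\bar f(z)\asymp z^{-\alpha-1}$ be its first margin. Fix one of the indices $m$ in (2.6), and put $\pi_m(t)=e^{-t}t^m/m!$.

*Step 1: Poisson approximation.* A point $(z,v)$ overtakes the points in
$$Q(z,v)=\{(z',v'):z<z'<z+\varepsilon(v-v')\}.$$
Let $P_Q$ be the mass of this set. Put
$$H(z,v)=\int(v-v')_+\,\bar p(z,v')\,dv',\qquad x=\sigma rz^{-\alpha-1}.$$
The bounds on $\bar p$ and $\partial_z\bar p$ give

$$kP_Q+\sigma H\lesssim x,\qquad |kP_Q-\sigma H|\lesssim k\varepsilon^2r^2z^{-\alpha-2}=x^2z^\alpha/k.$$

Since $2<\alpha+1<m$,

$$\iint\bar p\,z^\alpha\min(x^2,x^m)\,dv\,dz\lesssim\int_1^\infty z^\alpha(\sigma z^{-\alpha-1})^{\alpha+1}dz\lesssim\sigma^{\alpha+1}.\tag{4.20}$$

Given its point, $J_i$ is binomial with parameters $k-1$ and $P_Q$. For $0\le t\le k$,
$$|P(\operatorname{Bin}(k-1,t/k)=m)-\pi_m(t)|\lesssim\min(t^2,t^m)/k.$$
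For $t\le1$ this follows by taking the ratio of the two probabilities. For $t>1$ it follows from the usual coupling of Bernoulli and Poisson variables. Also $|\pi_m'(t)|\lesssim\min(1,t)^{m-1}$. Hence (4.20) gives

$$EN_m=k\iint\bar p\,\pi_m(\sigma H)\,dv\,dz+O(\sigma^{\alpha+1}).\tag{4.21}$$

*Step 2: expansion of the mean.* Fix $z$, write $v=zw$, and put

$$h(w)=(1+w^2)^{-(\alpha+2)/2},\qquad T(w)=\int_w^\infty(u-w)h(u)\,du,$$
$$\mu=\sigma z\bar f(z)\asymp\sigma z^{-\alpha},\qquad \varrho=\bar cz^{-\alpha-1}/\bar f(z)\asymp1.$$

Let $w_*$ be a large constant. For $w\le w_*$ we have $\sigma H\lesssim\mu$. For $w>w_*$, the symmetry of $\bar p$ in $v$ gives
$$\sigma H=\mu\{w+\varrho T(w)\}(1+\vartheta_1),\qquad|\vartheta_1|\le bw^{-\alpha\beta}.$$

We have $\pi_m(t)+|t\pi_m'(t)|\lesssim\min(1,t)^m$ and $m>\alpha+1+\alpha\beta$. So the inner integral in (4.21), divided by $\bar cz^{-\alpha-1}$, equals

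$$\int_{w_*}^\infty h(w)\,\pi_m\big(\mu\{w+\varrho T(w)\}\big)\,dw+O(\mu^m+b\mu^{\alpha+1+\alpha\beta}).\tag{4.22}$$

Substitute $t=w+\varrho T(w)$. For $w>1$ we can write $T(w)=w^{-\alpha}T_0(w^{-2})$, with $T_0$ analytic near zero. The ratio $u=w/t$ solves
$$1=u+\varrho\,t^{-\alpha-1}u^{-\alpha}T_0(t^{-2}u^{-2}).$$
By the implicit function theorem, $u$ is an analytic function of $(t^{-2},t^{-\alpha-1})$ near the origin, where it equals one. This holds uniformly for $\alpha$ and $\varrho$ in compact sets. As $\alpha+1>2$, it follows that

$$h(w)\frac{dw}{dt}=\sum_{i+j<L}a_{ij}(\alpha,\varrho)\,t^{-s_{ij}(\alpha)-1}+O(t^{-\alpha-2-2L}),$$

with bounded coefficients and $a_{00}=1$.

For $s<m$ we have $\int_0^\infty t^{-s-1}\pi_m(\mu t)\,dt=\mu^s\Gamma(m-s)/m!$. Extending the integrals of the individual terms down to zero costs $O(\mu^m)$, and $m>\alpha+1+2L$. Integrating (4.22) over $z$ therefore gives

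$$\frac{EN_m}{k\sigma^{\alpha+1}}=\sum_{i+j<L}c_{ij}\frac{\Gamma(m-s_{ij}(\alpha))}{m!}+O\big(b\sigma^{\alpha\beta}+\sigma^{2L}+k^{-1}\big).\tag{4.23}$$

The $c_{ij}$ do not depend on $m$. Moreover $c_{00}\asymp1$, and all the others are $O(\sigma^2)$.

*Step 3: variance.* Let $N_m'$ be the count after deleting point 1. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives $\operatorname{Var}N_m\le kE(N_m-N_m')^2$. We have
$$|N_m-N_m'|\le1\{J_1=m\}+U,$$
where $U$ counts the points $i$ that overtake point 1 and have $J_i\ge m$. Both $P(J_1=m)$ and $EU$ are $O(E\min(x^2,x^m))$.

If two points overtake point 1, the first coordinate of one of them lies between that of the other and $z_1$. Hence

$$EU(U-1)\le2k^2P(\text{2 overtakes 1},\ z_2<z_3<z_1,\ J_2\ge m).$$

Given that point 2 is $(z,v)$, the first two conditions have probability at most a constant times
$$\varepsilon^2z^{-\alpha-1}\int(v-v')^2(z^2+v'^2)^{-(\alpha+2)/2}dv'\lesssim x^2/k^2.$$
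At least $m-2$ of the remaining points must also lie in $Q(z,v)$, which has probability $O(\min(1,x)^{m-2})$. Thus $EU(U-1)\lesssim E\min(x^2,x^m)$. By (4.20), $\operatorname{Var}N_m\lesssim k\sigma^{\alpha+1}$.

*Step 4: the estimating equation.* Let $r_n$ be the rate asserted in the theorem. By (2.6), (4.23) and Step 3, uniformly in $a\in I$,

$$\frac{\sum_mw_m(a)N_m}{k\sigma^{\alpha+1}}=\Psi(a)+O_P(r_n),\qquad \Psi(a)=\sum_{i+j<L}c_{ij}\,\Gamma(m_0-s_{ij}(\alpha))\,P_a(s_{ij}(\alpha)).$$

Each $P_a(s_{ij}(\alpha))$ contains the factor $(j+1)(\alpha-a)$. Hence $\Psi(\alpha)=0$, and the terms with $(i,j)\ne(0,0)$ are $O(\sigma^2|a-\alpha|)$. If $|a-\alpha|\le1$, every factor of $P_a(\alpha+1)$ other than $\alpha-a$ has modulus at least one. So $|\Psi(a)|\gtrsim|a-\alpha|$ on that range.

With probability tending to one, the set over which $\widehat\alpha_J$ minimizes contains $\alpha$ and lies within that range. Therefore $\widehat\alpha_J-\alpha=O_P(r_n)$. ∎

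**Proof of Corollary 2.4.** If $\gamma\le\gamma_1$, take $\widehat\alpha=\widehat\alpha_D$. Otherwise put
$$t(a)=(2\beta+1)(\gamma-\gamma_1)/d(a),\qquad k(a)=\min\{u_0n,\ n^{\gamma-t(a)}\},$$
and choose $L$ with $4Lt(\alpha_+)\ge1$. For $k\asymp k(\alpha)$ we then have $\sigma^{2L}\lesssim n^{-1/2}$.

If $\gamma\le\gamma_2$, then $k\asymp n^{\gamma-t(\alpha)}$, and the first two terms in Theorem 2.3 both have order $n^{-e_2}$. If $\gamma\ge\gamma_2$, then $k\asymp n$, and they have orders $n^{-\alpha\beta(\gamma-1)}\le n^{-e_3}$ and $n^{-e_3}$.

Compute $\widehat\alpha_J$ with the largest power of two not exceeding $k(\widehat\alpha_D)$. Take $\widehat\alpha=\widehat\alpha_J$ if $\gamma<\gamma_3(\widehat\alpha_D)$, and $\widehat\alpha=\widehat\alpha_D$ otherwise.

With probability tending to one, $|\widehat\alpha_D-\alpha|\le n^{-e_4/2}$. All exponents are Lipschitz in $\alpha$, so on this event the substitution changes each power of $n$ by a factor $1+o(1)$. The chosen $k$ is then one of at most two deterministic values, to which Theorem 2.3 can be applied separately. The choice between the estimators differs from the one based on $\alpha$ only if $n^{e_3}\asymp n^{e_4}$. This proves the first assertion.

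For the second, note that (1.2) is Lipschitz in $\theta$, since $\alpha>1$. We show that its Lipschitz constant in $\alpha$ is $O(\theta)$. By symmetry let $x\le y\le1$. Write $m=m_\alpha(\Phi)$ and $m'=m_\alpha(\Phi-\theta)$, so that $\lambda=x-E(xm-ym')_+$. Where $xm>ym'$, we have $0<xm-ym'\le m-m'\lesssim\theta$ and

$$\partial_\alpha(xm-ym')=(xm-ym')\,\partial_\alpha\ln m+\frac{ym'}\alpha\ln\frac m{m'}.$$

The last term, read as zero if $m'=0$, lies between $0$ and $m-m'$. The function $\partial_\alpha\ln m$ is integrable on $\{m>0\}$. This gives the claimed constant.

The uniform error is thus $O(|\widehat\theta-\theta|+\theta|\widehat\alpha-\alpha|)$. Now use (4.19) and $e(\alpha,\gamma)\le\min\{1/2,(2-\gamma)/2\}$. ∎

**Proof of Proposition 3.1.** By (1.3) and (4.19), with probability tending to one,
$$0<k\{1-\lambda(a;1,1,\widehat\theta)\}\lesssim n\varepsilon\to0$$
simultaneously for all $a\in I$ and $1\le k\le n$. On the other hand, $k\{1-\widehat\lambda^{\rm emp}(1,1;k)\}$ is an integer. ∎
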